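# BILCO and Pure Dynamic Programming: Lower Bounds for Joint Alignment of Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint alignment warps $N$ pairs of time series of length $T$ while penalizing the area between neighboring warping paths. The BILCO algorithm of Mi et al. solves it by applying dynamic programming (DP) within each pair, exchanging flow between pairs, and starting from an estimated solution. One might hope to approach linear time in the size of the flow graph through better scheduling, a better estimate, or DP on several pairs at once. We prove two unconditional lower bounds for these approaches. Both hold for scalar time series, squared differences, every connected neighbor graph, and every positive coupling strength.

First, for $N\ge3$, we construct an instance on which BILCO needs $\Omega(\Delta T^4)$ time, where $\Delta$ is the diameter of the neighbor graph, although its default initialization is the exact optimum. For fixed $N$, this is quadratic in the size of the flow graph. The bound holds for every selection rule, relabeling heuristic and implementation of "Discharge", provided that sink components are only drained and each "Drain" scans its component.

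Second, for fixed $N\ge2$, the number of operations needed by an exact pure DP, which uses only minima and sums of local costs and constants, is $T^{N+1}$ up to a polylogarithmic factor. This holds already for polynomially bounded integer series with a common reference.

## 1 Introduction

Time series recorded at nearby locations often undergo similar delays and distortions. Dynamic time warping (DTW) aligns one pair of length $T$ by DP in $O(T^2)$ time, but makes no use of this similarity. Graphical time warping (GTW) [2] couples $N$ such alignments and finds their joint optimum as a minimum cut in a graph with $|V|=\Theta(NT^2)$ nodes.

Mi et al. [1] designed BILCO for this graph. It is a push-relabel method [3] that operates on whole components of the DTW subgraphs, each in linear time by DP, and it uses an initial cut to avoid unnecessary pushing. In their experiments it is at least about ten times faster than general-purpose solvers. They place its running time between $\Omega(|V|)$ and $O(|V|^2\sqrt{|E|})$, and argue that the cross edges between pairs prevent the use of DP on larger units. It was not known whether a well-scheduled and well-initialized version always runs in nearly linear time, or what DP across pairs must cost.

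Earlier lower bounds do not settle these questions. The conditional quadratic bounds for DTW [4, 5] are only linear in the size of a subgraph. The bad examples for push-relabel [6] and region discharge [7] use freely designed networks and particular orders of operations. A GTW graph has a fixed shape, and its capacities are determined by just $2NT$ samples and one coupling parameter.

In this paper, we establish one limit for each way of using DP.

(a) *DP within pairs, flow between pairs.* We construct series on which the optimal cut is known from the start, but the flow certifying it must alternate between two subgraphs $\Omega(T^2)$ times. For $N\ge3$, BILCO performs $\Omega(\Delta T^2)$ Drains, each on at least half of a subgraph (Theorem 1). On a chain, this matches the largest possible number of Drains that move a cut, up to a constant. For any grouping of the pairs into two or more blocks, an $\Omega(T^2)$ bound remains even if Drain solves a whole block exactly.

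(b) *DP across pairs.* For fixed $N\ge2$, every exact pure DP needs $\Omega((T/\log T)^{N+1})$ operations, and $O(T^{N+1})$ suffice (Theorem 2). Each additional pair therefore costs nearly a factor of $T$, even when the neighbor graph is a tree.

For fixed $N$, fixed rational coupling and polynomially bounded integer samples, the max-flow algorithm of Chen et al. [8] takes $T^{2+o(1)}$ time. Both results thus give polynomial separations between these uses of DP and general max-flow computation.

## 2 Problem formulation

For $1\le n\le N$, let $x_n,y_n$ be real series indexed by $0,\dots,T-1$. The cell in column $i$ and row $j$ has *local cost* $c_n(i,j)=(x_n[i]-y_n[j])^2$. A warping path runs from $(0,0)$ to $(T-1,T-1)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost $cost_n(P)$ is the sum of the local costs of its cells. The joint alignment problem is

$$
OPT=\min_{P_1,\dots,P_N}\ \sum_{n=1}^N cost_n(P_n)+\kappa\sum_{\{n,n'\}\in Neib}dist(P_n,P_{n'}),\tag{1}
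$$

where $dist$ is the area between two paths. Throughout, $\kappa>0$ and the neighbor graph is connected, with $m=|Neib|$ edges.

The GTW graph [1, 2] has one *subgraph* per pair. Its nodes are the $2(T-1)^2$ triangles into which the possible steps divide the grid. The source lies on the lower right side and the sink on the upper left side. Each step is crossed by an edge toward the sink, whose capacity is the local cost of the step's first cell, and by a reverse edge of infinite capacity. Corresponding triangles of neighboring pairs are joined in both directions by *cross edges* of capacity $\kappa/2$.

Finite cuts correspond to tuples of warping paths. Their capacity is the objective in (1), apart from the cost of the last cells, which will be zero in our instances.

We write $P\le Q$ if every triangle below $P$, that is, on its source side, is below $Q$. Union and intersection of these sets of triangles define paths $P\vee Q$ and $P\wedge Q$.

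## 3 Method

Section 3.1 treats algorithms that exchange flow between pairs, and Section 3.2 treats pure DP. Section 3.3 compares the resulting bounds. The proofs follow the references, in the supplementary.

### 3.1 A slow instance for component operations

#### 3.1.1 Two rules are enough to describe the algorithm

Partition the pairs into at least two *blocks*. Let $\Delta$ be the diameter of the neighbor graph after each block is contracted to a vertex.

A *component algorithm* maintains a preflow and a warping path $F_n$, called the *frontier*, in each subgraph. Nodes below the initial frontiers are merged with the source. Starting without an initial cut means taking the lowest possible frontiers. The algorithm starts from zero flow, stops only at a maximum preflow, and obeys two rules.

**(R1)** Flow is pushed from one block to another only out of a node that is below its own frontier.

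**(R2)** Frontiers change only through *Drain*. A Drain of block $\beta$ replaces its frontiers by any minimizer, subject to $P_n\ge F_n$ for $n\in\beta$, of

$$
h_\beta(P)=\sum_{n\in\beta}\Big(cost_n(P_n)+\sum_{v\text{ above }P_n}g_n(v)\Big)+\kappa\sum_{\substack{\{n,n'\}\in Neib\\ n,n'\in\beta}}dist(P_n,P_{n'}).\tag{2}
$$

Here $g_n(v)$ is the net flow into node $v$ of subgraph $n$ from other blocks. Thus Drain finds a minimum cut of the block with the incoming flows treated as supplies. All other computation is unrestricted.

The excess-pushing phase of BILCO [1, Algorithm 1] is a component algorithm with one pair per block. The region above $F_n$ is the sink component, which has label zero. Discharge is applied only to the other components, which gives (R1). Drain incorporates the cross flows into the subgraph and finds a minimum cut of the sink component, which gives (R2). Relabeling, merging non-sink components, and the gap and global heuristics move no frontier.

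#### 3.1.2 Drain cannot pass a barrier

Call $Q$ a *barrier* for pair $n$ if $cost_n(P)>cost_n(Q)$ for every path $P\ge Q$ other than $Q$.

**Lemma 1:** Suppose that, for every $n\in\beta$, the path $Q$ is a barrier, $F_n\le Q$, and $g_n$ vanishes above $Q$. Then these frontiers are still at most $Q$ after a Drain of $\beta$.

It therefore suffices to find a long increasing sequence of paths that are alternately barriers for two distant pairs. A block can pass its current barrier only after a neighboring block has done so.

#### 3.1.3 Scalar series can place obstacles in the grid

Let $T\ge120$, and set

$$
q=\lfloor (T-2)/9\rfloor,\qquad H=3q,\qquad M=NT^2,\qquad Y=4TM^2.
$$

Given column marks $\xi_n(i)\in\{-1,0,1\}$ and row signs $s_n(j)\in\{-1,1\}$, define

$$
x_n[i]=\begin{cases}-M\xi_n(i)&i\le T-2,\\4Y&i=T-1,\end{cases}
\qquad
y_n[j]=\begin{cases}s_n(j)(Y+j)&j\le H,\\4Y&j>H.\end{cases}\tag{3}
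$$

A path is *regular* if it visits exactly one cell $(i,p(i))$ in each column $i\le T-2$, has $p(T-2)=H$, and then steps to $(T-1,H+1)$. Write $\|p\|=\sum_{i\le T-2}p(i)$.

An *obstacle* of pair $n$ is a cell with $i\le T-2$, $j\le H$ and $\xi_n(i)s_n(j)=1$. Let $o_n(P)$ be the number of these obstacles on $P$.

**Lemma 2:** For each pair $n$ there is a number $\alpha_n$ such that every regular path satisfies

$$
cost_n(P)=\alpha_n+2Y\|p\|+4YM\,o_n(P)+\theta_n(P),\qquad 0\le\theta_n(P)<Y.\tag{4}
$$

In each pair, every irregular path costs more than every regular path. Consequently, every regular path with $o_n(P)=0$ is a barrier for pair $n$.

#### 3.1.4 Three pairs create quadratically many barriers

Choose pairs $a,b$ in blocks at distance $\Delta$, and any third pair $c$. Table 1 gives their marks and signs. All unlisted marks are zero and all unlisted signs are $-1$, so the remaining pairs have no obstacles.

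*Table 1: The hard instance.*

| Pair | Nonzero column marks | Rows with sign $+1$ |
|---|---|---|
| $a$ | $+1$ at even $i$ with $4q<i\le6q$ | $j\equiv1\pmod3$ |
| $b$ | $+1$ at odd $i$ with $4q<i\le6q$ | $j\equiv1\pmod3$ |
| $c$ | $+1$ at $i=4q$, and $-1$ at $i=6q$ | $j\not\equiv0\pmod3$ |

In the marked columns, every third row is a wall whose obstacles belong alternately to $a$ and $b$. The place where a frontier crosses the wall is forced to the left one column at a time. When it reaches the left end, pair $c$ sends it to the right end of the next wall.

Let $P^*$ be the lowest regular path, given by $p^*(i)=\max\{0,H-(T-2-i)\}$.

**Lemma 3:** Every regular path meets an obstacle of some pair, and $\sum_n o_n(P^*)=1$. There are regular paths $P^*\le Q_1<\dots<Q_K$, with $K=2q^2$, each meeting exactly one obstacle. The obstacle on $Q_t$ belongs to $a$ for odd $t$ and to $b$ for even $t$.

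**Theorem 1:** Let $N\ge3$, $T\ge120$ and $\kappa>0$. Fix a connected neighbor graph and a partition into at least two blocks. There are scalar series with the following properties.

1. The unique solution of (1) is $(P^*,\dots,P^*)$. The path $P^*$ is also the unique optimum for the averaged local costs, so it is the default initialization of BILCO.
2. Every component algorithm whose initial frontiers are at most $P^*$ performs at least $\Delta T^2/50$ Drains that move a frontier. At each of these Drains, at least half of every subgraph lies above its frontier.

For $\kappa=8NTY^2$, the samples can be taken to be integers polynomially bounded in $N$ and $T$.

### 3.2 Pure DP across pairs

Theorem 1 suggests avoiding the exchange of flow by running one DP on all the pairs. We use the standard model of pure DP [9, 10]. It is a circuit whose inputs are the local costs and arbitrary real constants, and whose operations are binary minimum and addition. The circuit may depend on $N$, $T$, $\kappa$ and the neighbor graph. Its *size* is its number of operations. The DTW recurrence is such a circuit.

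#### 3.2.1 Two solutions that share a gate can exchange parts

A *parse tree* is obtained by unfolding the circuit from its output, keeping one child of each minimum and both children of each addition. The output is the smallest sum of leaves of a parse tree. The sum of the constant leaves is the tree's *constant*.

Set

$$
\Gamma=\kappa mT^2+NT,\qquad L=\lceil\sqrt{2\Gamma}\rceil+2,\qquad U=2NLT^2.
$$

Fix a circuit that computes $OPT$ whenever $y_1=\dots=y_N$ and all samples are integers of magnitude at most $U$.

Let $W\le T-2$ be a positive even integer, to be chosen below. A *site* is a pair of indices $(n,i)$ with $0\le i\le W$. A *configuration* $\sigma=(p_1,\dots,p_N)$ consists of functions on $\{0,\dots,W\}$ with $p_n(0)=0$, $p_n(W)=W/2$ and increments in $\{0,1\}$. Its coupling cost is

$$
A(\sigma)=\kappa\sum_{\{n,n'\}\in Neib}\ \sum_{i=0}^W|p_n(i)-p_{n'}(i)|.
$$

Cells with $i>W$ and $j>W/2$ are *padding*. They have zero cost on every input we use, and we ignore their leaves.

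**Lemma 4:** Every configuration $\sigma$ has a parse tree with constant $A(\sigma)$ whose other leaves are the costs $c_n(i,p_n(i))$, exactly one per site.

Fix one such tree for each $\sigma$ and call it the *witness* of $\sigma$.

**Lemma 5:** All occurrences of a gate $g$ in witnesses have the same set $I_g$ of sites beneath them. Suppose $g$ occurs in the witnesses of $\sigma=(p_n)$ and $\tilde\sigma=(\tilde p_n)$.

(i) If exactly one of the sites $(n,i)$ and $(n,i+1)$ belongs to $I_g$, then $|p_n(i)-\tilde p_n(i)|\le1$.

(ii) Let the *seam* $\Sigma_g$ consist of all $(\{n,n'\},i)$ such that $\{n,n'\}\in Neib$ and exactly one of $(n,i),(n',i)$ belongs to $I_g$. Then

$$
\sum_{\Sigma_g}\big(|p_n(i)-\tilde p_{n'}(i)|+|\tilde p_n(i)-p_{n'}(i)|\big)
\le\sum_{\Sigma_g}\big(|p_n(i)-p_{n'}(i)|+|\tilde p_n(i)-\tilde p_{n'}(i)|\big).\tag{5}
$$

#### 3.2.2 A gate rarely separates neighboring pairs for a long time

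We draw paths that are close to each other but share a much larger random displacement. Exchanging parts of two such configurations along a long seam would usually increase the area, which (5) forbids.

Let $R=\lceil1024\,m(N+1)\ln T\rceil$. Let $B$ be the largest even integer at most $(T-2)/R$, and set $W=RB$ and $D=B/2048$. Assume for Lemmas 6 and 7 that $D\ge6$. For $0\le k\le R$, define $\lambda_k(i)=\max\{0,1-|i-kB|/B\}$.

For $1\le k<R$, choose $u_k$ uniformly in $[0,B/4]$ and $v_{n,k}$ uniformly in $[0,D]$, all independently. Put

$$
f(i)=\frac i2+\sum_{k=1}^{R-1}u_k\lambda_k(i),\qquad
z_n(i)=\sum_{k=1}^{R-1}v_{n,k}\lambda_k(i),\qquad
p_n(i)=\lfloor f(i)+z_n(i)\rfloor.\tag{6}
$$

Since $0\le u_k+v_{n,k}\le B/2$, the increments of $f+z_n$ lie in $[0,1]$. Hence (6) defines a configuration. Let $\mathcal E_g$ be the event that $g$ occurs in its witness.

Call the columns $B\le i\le W-B$, and their sites, *inner*. The number of inner columns is $w=W-2B+1\ge W/2$. A gate is *wide* if more than $w/16$ inner columns contain both a site in $I_g$ and a site outside it.

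**Lemma 6:** If $g$ is wide, then $\Pr(\mathcal E_g)\le T^{-(N+1)}$.

#### 3.2.3 An addition in the middle of the computation fixes $N+1$ heights

Write $|g|$ for the number of inner sites in $I_g$. For each addition gate $g$ that occurs in a witness, name its children $h,h'$ so that $|h|\ge|h'|$, and put $\ell_g=|h'|$. Call $g$ *critical* if neither $g$ nor $h$ is wide and

$$
\ell_g\ge1,\qquad Nw/4<|g|\le3Nw/4.
$$

Such a gate nearly fixes one height on every path. It also fixes a second height on one path, at a distance that grows with $\ell_g$.

**Lemma 7:** If $g$ is critical, then $\Pr(\mathcal E_g)\le\dfrac{12NW}{\ell_g}\Big(\dfrac6D\Big)^{N+1}$.

**Theorem 2:** There is an absolute constant $C$ such that the following holds for all $N,T\ge2$, all $\kappa>0$ and every connected neighbor graph with $m$ edges. Every pure DP that computes $OPT$ on integer series with a common reference $y_1=\dots=y_N$ and magnitude at most $U$ has size at least

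$$
\left(\frac{T}{C\,mN\ln T}\right)^{N+1}.
$$

Conversely, a pure DP of size $O(2^NT^{N+1})$ computes $OPT$ on all real series.

### 3.3 Complexity

BILCO implements Drain by DP over the sink component. Each Drain counted in Theorem 1 therefore takes $\Omega(T^2)$ time, for a total of $\Omega(\Delta T^4)$. For the three neighbor structures tested in [1], this gives $\Omega(NT^4)$ on a chain, $\Omega(\sqrt N\,T^4)$ on a square grid, and $\Omega(T^4)$ on a complete graph.

Frontiers only rise, so at most $2N(T-1)^2$ Drains can move one. With one pair per block, the count in Theorem 1 is therefore tight on chains, and on every connected graph when $N$ is fixed.

Table 2 collects the bounds for fixed $N$. Its first row uses the result of [8] that a maximum flow with polynomially bounded integer capacities can be computed in $|E|^{1+o(1)}$ time with high probability.

*Table 2: Worst-case bounds for fixed $N$, with polynomially bounded integer samples and $\kappa$.*

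| Method | Lower bound | Upper bound |
|---|---|---|
| General max-flow | – | $T^{2+o(1)}$ [8] |
| BILCO, $N\ge3$ | $\Omega(T^4)$, previously $\Omega(T^2)$ | $O(T^5)$, as stated in [1] |
| Pure DP, $N\ge2$ | $\Omega((T/\log T)^{N+1})$ | $O(T^{N+1})$ |

Theorem 2 also applies when $N$ grows. On a chain with a suitable $N=\Theta(\sqrt{T/\log T})$, pure DP needs $2^{\Omega(\sqrt{T/\log T})}$ operations.

## 4 Conclusion and discussion

Better selection rules, labels and Discharge routines cannot make BILCO subquadratic in the worst case, even when it receives the optimal cut as its initialization. This contrasts with the guarantees available when push-relabel is started from a predicted *flow* [11]. Draining a connected block of $k$ pairs includes problem (1) on those pairs as a special case, so doing it by pure DP costs $T^{k+1-o(1)}$ for fixed $k$. This gives a precise form to the intuition in [1] that cross edges limit the reach of DP.

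The proof of Theorem 2 follows the parse-tree counting method of Jerrum and Snir [9]. Related bounds are known for spanning trees [12], independent sets [13], connectivity problems [14] and homomorphism polynomials [15]. Those arguments exploit which combinations of variables are feasible. In GTW, every tuple of paths is feasible, and the same tuples are handled with $O(NT^2)$ operations when $\kappa=0$. The difficulty lies entirely in the constants, and inequality (5) with distribution (6) is what extracts it.

These worst-case results do not conflict with the measurements in [1]. The instance of Theorem 1 is strongly coupled and uses samples at widely different scales. The gap between $T^4$ and $T^5$ for BILCO's own selection rule remains open. Our time bounds also leave room for algorithms that update Drain without scanning its component, push between sink components, deliberately start above the optimal cut, or use subtraction and branching in a DP across pairs.

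## Supplementary

### A Proofs for component operations

**Proof of Lemma 1.** Let $P$ be the tuple returned by Drain, and write $Q$ also for the tuple whose entries all equal $Q$. The function $h_\beta$ is a cut function plus a modular function, so

$$
h_\beta(P\vee Q)+h_\beta(P\wedge Q)\le h_\beta(P)+h_\beta(Q).
$$

The tuple $P\wedge Q$ is feasible in (2), so $h_\beta(P\wedge Q)\ge h_\beta(P)$. Since $g_n$ vanishes above $Q$ and areas are nonnegative,

$$
\sum_{n\in\beta}cost_n(P_n\vee Q)\le h_\beta(P\vee Q)\le h_\beta(Q)=\sum_{n\in\beta}cost_n(Q).
$$

The barrier property forces $P_n\vee Q=Q$ for all $n\in\beta$. ∎

**Proof of Lemma 2.** Call a cell *main* if $i\le T-2$ and $j\le H$, and *mixed* if exactly one of these inequalities holds. By (3), a main cell costs $(Y+e)^2$, where $e=j+M\xi_n(i)s_n(j)$ and $|e|\le2M$. A mixed cell costs at least $4Y^2$. All other cells cost zero.

A regular path has $T-1$ main cells and no mixed cell. Along it,

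$$
\sum e=\|p\|+2M\,o_n(P)-M\sum_i|\xi_n(i)|,\qquad \sum e^2\le4(T-1)M^2<Y.
$$

This gives (4) with $\alpha_n=(T-1)Y^2-2YM\sum_i|\xi_n(i)|$.

Every path has a main or mixed cell in each of its first $T-1$ columns. A path without mixed cells must step from $(T-2,H)$ to $(T-1,H+1)$. An irregular path therefore has a mixed cell or at least $T$ main cells. In either case it costs at least $T(Y-2M)^2$. A regular path costs at most $(T-1)(Y+2M)^2$. The difference between these bounds is

$$
(Y-2M)^2-8(T-1)YM\ge Y(Y-8TM+4M)>0.
$$

Finally, let $Q$ be regular with $o_n(Q)=0$, and let $P\ge Q$ be another path. If $P$ is irregular, it costs more than $Q$. If it is regular, its sum of heights is larger by at least one, so by (4) it costs more than $cost_n(Q)+Y$. ∎

**Proof of Lemma 3.** Suppose a regular path avoids the obstacles of $c$. Then $p(4q)=3u$ for some integer $u$, and $p(6q)$ is not divisible by three. The path therefore visits row $3u+1$ in a column of $(4q,6q]$. That cell is an obstacle of $a$ or $b$.

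Since $T-2\ge9q$, we have $p^*(i)=0$ for $i\le6q$. The only obstacle on $P^*$ is the cell $(6q,0)$ of pair $c$.

For $0\le u<q$ and $4q<k\le6q$, define

$$
p_{u,k}(i)=\max\big\{p^*(i),\ \min(i,3u)+\mathbf 1[i\ge k]+\mathbf 1[i\ge k+1]\big\}.
$$

Both arguments of the maximum start at zero and have increments in $\{0,1\}$, and the second is at most $H-1$. So $p_{u,k}$ defines a regular path. It has height $3u$ at column $4q$ and height $3u+1$ or $3u+2$ at column $6q$, so it avoids the obstacles of $c$. Its only obstacle is $(k,3u+1)$.

List these paths by increasing $u$, and for equal $u$ by decreasing $k$. Decreasing $k$ raises the path. Also $p_{u,4q+1}\le p_{u+1,6q}$: compare the terms $\min(i,3u)$ and $\min(i,3u+3)$ when $i\le4q$, and use $3u+2<3u+3$ otherwise. The list is thus increasing and has $2q^2$ distinct members. Along it, $k$ starts even and alternates in parity. ∎

**Proof of Theorem 1.** Multiplying the samples by $\rho>0$ and $\kappa$ by $\rho^2$ scales all capacities equally. We may therefore take $\kappa=8NTY^2$ and use (3) with Table 1.

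*The optimum.* If the paths are not all equal, some two neighbors enclose area at least $1/2$. This costs at least $4NTY^2$, which exceeds the total cost of any common regular path. By Lemma 2, every optimum is a common regular path.

A regular path other than $P^*$ has $\|p\|\ge\|p^*\|+1$ and meets at least one obstacle, while $P^*$ meets exactly one. Summing (4) over the pairs shows that it costs more than $P^*$ by at least $2NY-NY$. This proves part 1, and gives

$$
OPT\ge\sum_n\alpha_n+4YM.\tag{7}
$$

*The frontiers move slowly.* Call $Q_t$ *free* for a block if it meets no obstacle of a pair in that block. For odd $t$, only the block of $a$ fails this condition. For even $t$, only the block of $b$ does.

We maintain a nondecreasing index $t_\beta$ for each block, such that $Q_{t_\beta}$ is free for $\beta$ and $F_n\le Q_{t_\beta}$ for $n\in\beta$. Initially the block of $a$ has index 2 and all others have index 1.

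When a Drain moves a frontier of $\beta$, let $t$ be the largest index among $\beta$ and its neighboring blocks. Set $t_\beta=t$ if $Q_t$ is free for $\beta$, and $t_\beta=t+1$ otherwise. By (R1), no flow has entered or left $\beta$ through a cross edge above $Q_t$. Lemmas 1 and 2 show that the invariant is preserved, as long as $t<K$.

Consider the maximum index $\mu$. Initially, and just after each increase, it is held only by the block of $a$ or only by the block of $b$. The next increase must occur in the other of these two blocks, after a neighbor of that block has index $\mu$. Each index update spreads $\mu$ across at most one edge of the contracted graph. Each increase therefore takes at least $\Delta$ Drains that move a frontier. Consequently, $\mu\le K-1$ as long as at most $\Delta(K-3)$ such Drains have occurred.

*The preflow is not yet maximum.* Suppose $\mu\le K-1$. For each block, choose a free path among $Q_{K-1}$ and $Q_K$, and use it for all pairs of that block. These paths define a cut.

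No cross edge inside a block crosses this cut. A cross edge between blocks that crosses it lies above $Q_{K-1}$, and carries no flow by (R1). The value of a preflow is at most its net flow across any cut. By (4), this value is at most

$$
\sum_n\big(\alpha_n+2Y(T-1)^2+Y\big)\le\sum_n\alpha_n+2YM,
$$

which is less than $OPT$ by (7). Merging nodes with the source cannot decrease the minimum cut, so the algorithm cannot stop yet.

It therefore performs at least $\Delta(K-3)$ Drains that move a frontier while all frontiers are at most $Q_K$. Since $q\ge(T-10)/9$ and $T\ge120$, we have $K-3\ge T^2/50$. Every regular path lies on or below the main diagonal, so at least half of each subgraph is above its frontier throughout these Drains. ∎

### B Proofs for pure DP

On every input for which the circuit is correct, each parse tree has value at least $OPT$. The all-zero input shows that every tree has a nonnegative constant.

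For arbitrary functions $p_n:\{0,\dots,W\}\to\{0,\dots,W/2\}$ and $\varepsilon\in\{0,1\}$, define the input $X(p,\varepsilon)$ by

$$
x_n[i]=\begin{cases}Lp_n(i)+\varepsilon&i\le W,\\LT&i>W,\end{cases}
\qquad
y_n[j]=\begin{cases}Lj&j\le W/2,\\LT&j>W/2.\end{cases}
$$

The cells $(i,p_n(i))$ cost $\varepsilon$ and the padding costs zero. Every other cell costs at least $(L-1)^2>2\Gamma$, and we call it *expensive*. All paths can avoid expensive cells exactly when $p$ is a configuration. In that case they must follow the functions $p_n$ up to column $W$, and they can coincide afterwards.

In a configuration, $p_n-p_{n'}$ is an integer at each column, changes by at most one per column, and vanishes at both ends. It does not change sign strictly between columns, so the trapezoid formula gives the area $\sum_i|p_n(i)-p_{n'}(i)|$. Hence, for a configuration $\sigma$,

$$
OPT(X(\sigma,\varepsilon))=A(\sigma)+\varepsilon N(W+1)\le\Gamma.\tag{8}
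$$

**Proof of Lemma 4.** Take a parse tree attaining the output on $X(\sigma,1)$. Its constant $\gamma$ is nonnegative, so by (8) it has no expensive leaf.

Suppose it had no leaf at site $(n,i)$. Changing $x_n[i]$ to $-U$ would leave its value unchanged and make $OPT\ge U^2>\Gamma$, which is impossible. So every site has at least one leaf.

Evaluating the tree on $X(\sigma,0)$ gives $\gamma\ge A(\sigma)$. On $X(\sigma,1)$, its value is $\gamma$ plus the number of leaves at sites, and this equals $A(\sigma)+N(W+1)$. Both lower bounds must therefore be equalities. ∎

**Proof of Lemma 5.** Take occurrences of $g$ in the witnesses of $\sigma$ and $\tilde\sigma$, with site sets $I$ and $\tilde I$. Exchanging the subtrees at these occurrences gives two parse trees. Their constants are nonnegative and sum to $A(\sigma)+A(\tilde\sigma)\le2\Gamma$.

If $I\ne\tilde I$, one of the new trees misses a site $(n,i)$. Evaluate it on $X(\sigma,0)$ with $x_n[i]$ changed to $-U$. It has at most $2NT$ leaves at sites, each of cost at most $(LT)^2$. Its value is at most $2\Gamma+2NT(LT)^2<U^2\le OPT$, a contradiction. Hence $I=\tilde I$.

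Each new tree thus has one leaf per site. Let $\pi$ and $\tilde\pi$ be the corresponding tuples of functions. One agrees with $\sigma$ on $I_g$ and with $\tilde\sigma$ elsewhere, and the other does the reverse.

On $X(\pi,0)$, the tree for $\pi$ evaluates to its constant, which is at most $2\Gamma$. An optimal alignment therefore avoids expensive cells. So $\pi$ is a configuration, and by (8) that constant is at least $A(\pi)$. The same holds for $\tilde\pi$. Thus

$$
A(\pi)+A(\tilde\pi)\le A(\sigma)+A(\tilde\sigma).
$$

Cancelling the terms outside the seam and dividing by $\kappa$ proves (ii).

For (i), one of $\pi,\tilde\pi$ has consecutive heights $p_n(i)$ and $\tilde p_n(i+1)$. So both $p_n(i)$ and $\tilde p_n(i)$ belong to $\{\tilde p_n(i+1)-1,\ \tilde p_n(i+1)\}$. ∎

**Proof of Lemma 6.** We may assume that $\mathcal E_g$ is nonempty. Fix an outcome in it, with functions $\tilde f$ and $\tilde p_n$.

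In every outcome, $-1<p_n(i)-f(i)\le D$. Each absolute value on the right of (5) is therefore at most $D+1$. Each one on the left is at least $|f(i)-\tilde f(i)|-(D+1)$. On $\mathcal E_g$, it follows that

$$
\sum_{\Sigma_g}|f(i)-\tilde f(i)|\le2(D+1)|\Sigma_g|\le4D|\Sigma_g|.\tag{9}
$$

Let $\Sigma'$ be the part of the seam in inner columns. Since the neighbor graph is connected and $g$ is wide,

$$
|\Sigma'|>w/16\ge RB/32\ge2Bm.
$$

There are only $2B$ other columns, so $|\Sigma_g|\le2|\Sigma'|$.

Assign each element of $\Sigma'$, lying in column $i$, to an index $k\in\{1,\dots,R-1\}$ with $\lambda_k(i)\ge1/2$. The number $m_k$ assigned to $k$ is at most $2Bm$. Choose the parity of $k$ that receives at least half of the elements, and let $\Sigma''$ consist of those elements. Then $|\Sigma_g|\le4|\Sigma''|$ and $|\Sigma''|\ge RB/64$. By (9), on $\mathcal E_g$ at least half of the elements of $\Sigma''$ satisfy

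$$
|f(i)-\tilde f(i)|\le32D.\tag{10}
$$

Condition on all $u_k$ of the other parity. For an element of $\Sigma''$ assigned to $k$, the value $f(i)$ now depends only on $u_k$, with coefficient at least $1/2$. So (10) has probability at most $128D/(B/4)=1/4$.

For $k$ of the chosen parity, let $Z_k$ count the elements assigned to $k$ that satisfy (10). These variables are independent, with $0\le Z_k\le m_k$ and mean at most $m_k/4$. Hoeffding's inequality [16] bounds the probability that their sum exceeds its mean by at least $s$ by $\exp(-2s^2/\sum m_k^2)$. Taking $s=|\Sigma''|/4$ and using $\sum m_k^2\le2Bm|\Sigma''|$, we obtain

$$
\Pr(\mathcal E_g)\le\exp\Big(-\frac{|\Sigma''|}{16Bm}\Big)\le\exp\Big(-\frac R{1024m}\Big)\le T^{-(N+1)}.\qquad∎
$$

**Proof of Lemma 7.** Color each inner site according to whether it lies in $I_h$, in $I_{h'}$, or outside $I_g$.

*Locating the color changes.* Since $|h|>Nw/8$ and $h$ is not wide, at least $w/16$ inner columns lie entirely in $I_h$. Since $|g|\le3Nw/4$ and $g$ is not wide, at least $w/16$ lie entirely outside $I_g$. Every pair therefore changes color between two consecutive inner columns.

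Some pair $n_0$ has at least $\ell_g/N$ inner sites in $I_{h'}$. Since $\ell_g\le3Nw/8$, we have $w/16\ge\ell_g/(6N)$. So each of the three colors occurs at least $\ell_g/(6N)$ times in this pair.

Let its first and last color changes occur just after columns $t$ and $t'$. The inner sites up to $t$ have one color, and those after $t'$ have one color. A third color lies entirely in $(t,t']$, so

$$
\delta:=t'-t\ge\ell_g/(6N).
$$

*One height in each other pair.* We may assume that $\mathcal E_g$ is nonempty, and fix an outcome in it. A witness containing $g$ also contains $h$, and each color change is a boundary of $I_g$ or $I_h$. By Lemma 5(i), on $\mathcal E_g$ the value $f(i)+z_n(i)$ just before any color change lies in a fixed interval of length 3.

Condition on $f$. The functions $z_n$ remain independent. At an inner column, some $v_{n,k}$ has coefficient at least $1/2$. For each $n\ne n_0$, one such constraint therefore holds with probability at most $6/D$.

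*Two heights in pair $n_0$.* Put $a_k=\lambda_k(t)$ and $a'_k=\lambda_k(t')$. Each of these vectors sums to one and has at most two nonzero entries, with indices in $\{1,\dots,R-1\}$. For every $0\le r<R$,

$$
\sum_{k\le r<l}(a_ka'_l-a'_ka_l)=\sum_{l>r}(a'_l-a_l)=\frac{\operatorname{length}\big([t,t']\cap[rB,(r+1)B]\big)}B.
$$

The interval $[t,t']$ either contains a whole interval $[rB,(r+1)B]$ or overlaps at most two of them. For some $r$, the right side is thus at least $\min\{1,\delta/(2B)\}\ge\delta/(2W)$. The two supports contain at most four indices, so the left side has at most four nonzero terms. Hence some $k<l$ satisfy

$$
a_ka'_l-a'_ka_l\ge\delta/(8W).
$$

Condition on all variables of $z_{n_0}$ except $v_{n_0,k}$ and $v_{n_0,l}$. The map from these two variables to $(z_{n_0}(t),z_{n_0}(t'))$ is affine, with the determinant just bounded. The preimage of a square of side 3 has area at most $72W/\delta$. Both constraints therefore hold with probability at most

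$$
\frac{72W}{\delta D^2}\le\frac{12NW}{\ell_g}\Big(\frac6D\Big)^2.
$$

Multiplying by $(6/D)^{N-1}$ for the other pairs proves the lemma. ∎

**Proof of Theorem 2.** *Lower bound.* If $D<6$, then $T=O(R)=O(mN\ln T)$, and the claim is trivial for a sufficiently large absolute $C$. Otherwise $B\ge T/(2R)$, so $D=\Omega(T/(mN\ln T))$. It suffices to show that the size $S$ satisfies

$$
S\ge\frac1{384}\Big(\frac D6\Big)^{N+1}.\tag{11}
$$

This is immediate if $S\ge T^{N+1}/2$. Otherwise, since input gates are not wide, Lemma 6 shows that the random witness has no wide gate with probability at least $1/2$.

In such a witness, descend from the root, taking the child $h$ at each addition. The quantity $|g|$ starts at $Nw$ and ends at most 1. It is unchanged at a minimum. At an addition it decreases by $\ell_g$, which is at most half its value.

The first gate on this descent with $|g|\le3Nw/4$ therefore has $|g|>3Nw/8$. From there until $|g|\le Nw/4$, every addition with $\ell_g\ge1$ is critical. These gates are distinct, and their values $\ell_g$ sum to more than $Nw/8$. Taking expectations and applying Lemma 7 gives

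$$
\frac{Nw}{16}\le\sum_{g\text{ critical}}\ell_g\Pr(\mathcal E_g)\le12SNW\Big(\frac6D\Big)^{N+1}.
$$

Since $w\ge W/2$, this proves (11).

*Upper bound.* For each column $i$ and each vector $(j_1,\dots,j_N)$ of rows, compute the best objective value of path prefixes ending at the cells $(i,j_n)$.

First minimize over the at most $2^N$ combinations of horizontal and diagonal steps from column $i-1$. For each combination, the area penalty between the two columns is a constant. Then add the $N$ local costs. Finally, allow vertical steps, which add no area, by sweeping upward through each coordinate $j_n$ in turn. Each sweep uses one addition and one minimum per state.

Column zero starts from the single state $(0,\dots,0)$, and unreachable states are omitted. There are $T^{N+1}$ states, with $O(2^N+N)$ operations for each. ∎
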